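# Multiclass Classification from Local Experts: Short Proofs via Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahn, Özgür and Pilanci asked how many classifiers, each familiar with $R$ out of $K$ classes, are needed to solve a $K$-class problem. They proved that, up to logarithmic factors, the answer is $K^2/R^2$ under adversarial noise and $K/R$ under uniform noise. We give a short, self-contained proof of this result, in which every explicit bound is matched or improved. We read each answer as a list of $R-1$ eliminated classes, so that both upper bounds become instances of one covering estimate. The statistical lower bound, originally derived from an entropy computation, the data processing inequality and Fano's inequality, follows from counting output vectors. Two further short arguments remove the logarithmic gaps in both settings.

## I. Introduction

Large labeling tasks are often divided among specialists. A specialist can be trusted on the classes it knows, but it also answers on inputs from other classes, and those answers are wrong. Since every additional specialist has a cost, one is led to the question studied by Ahn, Özgür and Pilanci [1]:

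*How many experts on $R$ classes does it take to identify one class out of $K$?*

The main result of [1], stated there as Theorems 1–5 and Corollary 1, has two parts. When the wrong answers are adversarial, recovery is possible exactly when every pair of classes is known to a common expert, and this takes about $K^2/R^2$ experts. When the wrong answers are uniformly random and a small error probability is allowed, it takes about $K/R$.

In this paper, we prove both parts using only counting, the union bound and the inequality $1+x\le e^x$. The guiding observation is that an expert's answer may be false, but its rejections never are: the other $R-1$ classes it knows are certainly incorrect.

### A. Contributions

Our Theorems 1–5 imply the theorems of [1] with the same numbers.

- We prove the statistical lower bound with one count and one chain of inequalities. No information measures are used, and the constant $\log 2$ in [1] improves to $1/e$.

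- We show that the statistical upper bound is the same covering estimate as the adversarial one, applied to wrong classes in place of pairs of classes. This removes the likelihood analysis of [1] and saves a factor of $K/(K-R)$.

- We condense the adversarial theory to a few lines. Here the underlying ideas remain those of [1].

- As a supplement, we give order-optimal deterministic constructions in both settings, which [1] left open. The adversarial one is a standard covering design.

## II. Problem Formulation

We use the model of [1]. Let $2\le R\le K$ be integers, let $[K]=\{1,\dots,K\}$, and let $\epsilon,\delta\in(0,1)$. Logarithms are natural unless a base is shown.

There are $m$ classifiers. Classifier $i$ has a known label set $\mathcal Y_i\subseteq[K]$, and its *size* is $|\mathcal Y_i|\ge2$. On an input of class $k$ it gives an answer $y_i\in\mathcal Y_i$, which equals $k$ if $k\in\mathcal Y_i$. The vectors that class $k$ can produce therefore form the *output set*
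$$
\mathcal S_k=\{y\in\mathcal Y_1\times\dots\times\mathcal Y_m:\ y_i=k\text{ whenever }k\in\mathcal Y_i\}.
$$
A *decoder* is a map $g:\mathcal Y_1\times\dots\times\mathcal Y_m\to[K]$.

**Definition 1 (Elimination).** The answer $y_i$ *eliminates* the classes in $\mathcal Y_i\setminus\{y_i\}$. A class *survives* if no answer eliminates it. An *elimination decoder* is any decoder that returns a survivor whenever there is one.

Thus $k$ survives if and only if $y\in\mathcal S_k$. In particular, the true class always survives.

### A. Perfect Accuracy Setting

A decoder has *perfect accuracy* if $g(y)=k$ for all $k\in[K]$ and all $y\in\mathcal S_k$.

### B. Statistical Setting

The true class $Z$ is uniform on $[K]$. Given $Z=k$, the answers $Y_1,\dots,Y_m$ are independent, and $Y_i$ is uniform on $\mathcal Y_i$ if $k\notin\mathcal Y_i$. Equivalently, $Y=(Y_1,\dots,Y_m)$ is uniform on $\mathcal S_k$. The error probability is $P_e=\mathbb P(g(Y)\ne Z)$.

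As in the proof of Theorem 5 in [1], two classifiers that happen to share a label set still have independent noise. The Appendix treats the variant in which they answer identically.

In both settings, the *random construction* draws $\mathcal Y_1,\dots,\mathcal Y_m$ independently and uniformly from the $R$-subsets of $[K]$. For this construction $P_e$ is also averaged over the draw, as in [1], so some fixed draw does at least as well.

## III. Paper Organization

The next three sections take up the following questions in turn.

1. When is perfect accuracy possible, and how many classifiers does it need?
2. How many classifiers are needed for $P_e\le\epsilon$?
3. Can the logarithmic gaps between the bounds be closed?

Sections IV and V contain the entire proof of the main result of [1], and do not depend on Section VI. Section VII compares the proofs, and Section VIII describes related work.

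## IV. Perfect Accuracy Setting

### A. Necessary and Sufficient Condition

The first theorem contains Theorem 1 and Corollary 1 of [1]. It holds for classifiers of arbitrary sizes.

**Theorem 1.** *The following are equivalent.*

1. *Some decoder has perfect accuracy.*
2. *The sets $\mathcal S_1,\dots,\mathcal S_K$ are pairwise disjoint.*
3. *(Covering condition.) Every pair of classes is contained in some $\mathcal Y_i$.*

*Proof.* A function equal to $k$ on $\mathcal S_k$ for every $k$ exists exactly when these sets are disjoint, that is, when no two classes can survive together. A classifier that knows both of two classes must eliminate at least one of them. A classifier that knows at most one of them has an answer that spares both. So two classes can survive together if and only if no classifier knows both. ∎

In the language of [1], the covering condition says that the incidence matrix of the label sets is *fully distinguishing*. The row weights of that matrix are the classifier sizes.

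### B. Bounds on the Number of Local Classifiers

Write
$$
L=\binom K2\Big/\binom R2=\frac{K(K-1)}{R(R-1)}.
$$

**Theorem 2.** *Perfect accuracy with classifiers of size at most $R$ requires $m\ge\lceil L\rceil$.*

*Proof.* All $\binom K2$ pairs must be covered, and each classifier covers at most $\binom R2$. ∎

The upper bounds in both settings come from the usual coupon collector estimate.

**Lemma 1.** *Let $T_1,\dots,T_m$ be independent random $t$-subsets of an $n$-set. Suppose that, for each $i$, all elements are equally likely to lie in $T_i$. Then the $T_i$ fail to cover the $n$-set with probability at most $ne^{-mt/n}$.*

*Proof.* The $n$ probabilities of lying in $T_i$ are equal and sum to $t$, so each is $t/n$. A given element is therefore missed with probability $(1-t/n)^m\le e^{-mt/n}$. Sum over the elements. ∎

**Theorem 3.** *The random construction satisfies the covering condition with probability at least $1-\delta$ if*
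$$
m\ge L\log\frac{K(K-1)}{2\delta}.
$$
*Moreover, some family of $m=\lceil L\log\binom K2+1\rceil$ classifiers of size $R$ satisfies it.*

*Proof.* Let $T_i$ be the set of pairs inside $\mathcal Y_i$. Lemma 1, with $n=\binom K2$ and $t=\binom R2$, bounds the failure probability by $\binom K2e^{-m/L}$. This is at most $\delta$ in the first case and less than $1$ in the second. ∎

## V. Statistical Setting

### A. Lower Bound

A class known to few classifiers has a large output set, so decoding it reliably uses up many of the $R^m$ output vectors. Counting these vectors gives the lower bound.

**Theorem 4.** *If $m$ classifiers of size $R$ and some decoder $g$ achieve $P_e\le\epsilon$, then*
$$
m\ge\left\lceil\frac KR\cdot\frac{(1-\epsilon)\log K-1/e}{\log R}\right\rceil.
$$

*Proof.* Let $d_k$ be the number of classifiers that know class $k$, and let $s_k=\mathbb P(g(Y)=k\mid Z=k)$. Then
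$$
\sum_k s_k\ge(1-\epsilon)K,\qquad \sum_k s_kd_k\le\sum_kd_k=mR. \tag{1}
$$
The set $\mathcal S_k$ has $R^{m-d_k}$ elements, and $g$ maps a fraction $s_k$ of them to $k$. There are $R^m$ output vectors in all, and each is mapped to just one class. Hence
$$
\sum_k s_kR^{-d_k}\le1. \tag{2}
$$
Using (1), then $\log x\le x/e$, then (2), we get
$$
(1-\epsilon)K\log K-mR\log R\ \le\ \sum_k s_k\log\big(KR^{-d_k}\big)\ \le\ \frac Ke\sum_k s_kR^{-d_k}\ \le\ \frac Ke.
$$
Solving for the integer $m$ gives the claim. ∎

Theorem 4 of [1] is the same bound with $\log2$ in place of the smaller constant $1/e$.

### B. Upper Bound

Each classifier eliminates exactly $R-1$ of the $K-1$ wrong classes, whether or not it knows the true class. This is again a covering problem.

**Theorem 5.** *The random construction, with any elimination decoder, achieves $P_e\le\epsilon$ if*
$$
m\ge\frac{K-1}{R-1}\log\frac{K-1}{\epsilon}.
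$$

*Proof.* Condition on $Z=k$. The sets $T_i=\mathcal Y_i\setminus\{Y_i\}$ are independent $(R-1)$-subsets of $[K]\setminus\{k\}$. Permuting the wrong classes does not change the law of $(\mathcal Y_i,Y_i)$, so all wrong classes are equally likely to lie in $T_i$. If the $T_i$ cover $[K]\setminus\{k\}$, then $k$ is the only survivor and the decoder is correct. By Lemma 1, this fails with probability at most $(K-1)e^{-m(R-1)/(K-1)}\le\epsilon$. ∎

A class has positive likelihood exactly when it survives. Maximum likelihood decoding, with ties broken arbitrarily, is therefore an elimination decoder. Theorem 5 of [1] asserts, for $R<K$, that this decoder achieves $P_e\le\epsilon$ with
$$
m=\left\lceil\frac{K}{K-R}\cdot\frac{K-1}{R-1}\log\frac K\epsilon\right\rceil.
$$
This value exceeds the threshold above, so that theorem follows.

**Remark.** The voting decoder of [1] scores each class by the fraction of the classifiers knowing it that answer with it. If $0/0$ is read as $1$, the score is $1$ exactly for survivors. Hence this too is an elimination decoder. It has perfect accuracy under the covering condition, and it satisfies Theorem 5.

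## VI. Order-Optimal Deterministic Constructions

We now show that the lower bounds in Theorems 2 and 4 have the correct order.

### A. Covering Pairs by Grouping

It was conjectured in [1] that the factor $\log K$ in the existence part of Theorem 3 is unnecessary. The standard device of replacing each point of a design by a group of points [2, Sec. 6.1] confirms this. Here it amounts to one-vs.-one classification on groups of classes.

**Proposition 1.** *Perfect accuracy is achievable with at most $3L$ classifiers of size at most $R$.*

*Proof.* Let $h=\lfloor R/2\rfloor$, and split $[K]$ into $q=\lceil K/h\rceil\ge2$ nonempty groups of size at most $h$. Take as label sets the $\binom q2$ unions of two groups. These cover every pair of classes. Using in turn $q-1\le(K-1)/h$, $K\ge R$ and $R\le2h+1$,
$$
\frac1L\binom q2\le\frac{K+h-1}{K}\cdot\frac{R(R-1)}{2h^2}\le\frac{(R+h-1)(R-1)}{2h^2}\le3.\qquad∎
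$$

With Theorem 2, the minimum number of classifiers lies between $L$ and $3L$. This proves the scaling $\Theta(K^2/R^2)$ with no probabilistic argument and no logarithmic loss.

### B. Covering Classes Evenly

In the statistical setting, it is enough that every class is known to sufficiently many classifiers.

**Proposition 2.** *Let $d=\lceil\log_R(K/\epsilon)\rceil$. Then $P_e\le\epsilon$ is achievable with at most $m=\lceil dK/R\rceil$ classifiers of size $R$ whose label sets are distinct.*

*Proof.* If $m\ge\binom KR$, use all $R$-subsets, which gives perfect accuracy. Otherwise, start with any family of $m$ distinct $R$-subsets, and let $d_k$ count the members containing $k$.

Suppose $d_j\ge d_k+2$ for some $j,k$. Then more members contain $j$ without $k$ than contain $k$ without $j$. Replacing $j$ by $k$ is injective on members of the first kind, so it turns one of them into a set outside the family. Make this one replacement. It lowers $\sum_\ell d_\ell^2$, so after finitely many such steps any two $d_\ell$ differ by at most one. Their average is $mR/K\ge d$, so all of them are at least $d$.

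Now condition on the true class. A wrong class $j$ survives only if every classifier that knows $j$ answers $j$. These classifiers do so independently, each with probability $0$ or $1/R$. Any elimination decoder therefore has $P_e\le(K-1)R^{-d}\le\epsilon$. ∎

Since $K/R\ge1$ and $\log_R(K/\epsilon)\ge1$, the two ceilings cost at most a factor of four. With Theorem 4, the minimum number of classifiers for fixed $\epsilon$ and $K\to\infty$ is thus
$$
\Theta\!\left(\frac{K\log K}{R\log R}\right),
$$
uniformly over $2\le R\le K$. This closes the gap of $\log R$ left in [1].

## VII. Discussion and Future Work

The only earlier proof of Theorems 1–5 that we know is the one in [1], and the main savings over it are in the statistical setting.

For the lower bound, [1] computes $H(Y\mid Z)$ in a separate lemma, bounds $H(Y)$, and then applies the data processing inequality and Fano's inequality. The count (2) and the bound $\log x\le x/e$ replace all four steps.

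For the upper bound, [1] compares the likelihoods of two classes, introduces two families of auxiliary events, and evaluates their probabilities through binomial coefficients. That argument counts only the eliminations made by classifiers that do not know the true class. Once all eliminations are counted, each classifier makes exactly $R-1$, and symmetry supplies the only probability needed. This explains both the shorter proof and the better constant.

In the perfect accuracy setting, Theorem 2 has the same proof as in [1]. Theorems 1 and 3 use the same ideas, without the matrix reformulation or the enumeration of label sets.

Elimination relies on experts never erring within their own label sets. It would be interesting to find equally short arguments, with matching bounds, when such errors are allowed.

## VIII. Related Work

### A. Kraft-Type Inequalities

Inequality (2) is a version of Kraft's inequality [3] that allows decoding errors. Counting disjoint subcubes and then applying convexity is the classical proof of Hansel's lemma on covering a complete graph by bipartite graphs [4]; see also Katona and Szemerédi [5]. Alon [6] gives a weighted form for overlapping subcubes. Our proof of Theorem 4 adapts this method, with the success probabilities $s_k$ as weights. Hansel's lemma also has an entropy proof, due to Pippenger [7], which is closer in spirit to the argument of [1].

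### B. Covering Designs

Families of $R$-sets satisfying the covering condition are known as $(K,R,2)$ covering designs. Gordon, Kuperberg and Patashnik [2] review the classical bounds. These include Schönheim's refinement of Theorem 2 and the Erdős–Spencer upper bound $L(1+\log\binom R2)$. We claim no novelty for Proposition 1 as a statement about designs. The balanced families in Proposition 2 are also classical. Their existence is a special case of Baranyai's theorem [8] (see also [9]), and the exchange argument we use for them is folklore.

### C. Decoding by Elimination

Discarding every item that a test rules out, and analyzing the process as coupon collection, is a standard approach in group testing; see Chan, Jaggi, Saligrama and Agnihotri [10]. In machine learning, a class known to be wrong is called a *complementary label* [11], [12]. In those terms, the proof of Theorem 5 observes that a random local expert supplies $R-1$ uniformly chosen complementary labels. The fact that one dissenting expert rules out a class is already used in [1], in the analysis of both the voting and the maximum likelihood decoders.

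## Appendix: Repeated Label Sets

This appendix is not needed for the results above. Suppose that classifiers with equal label sets always give equal answers, while classifiers with distinct label sets remain independent.

Theorem 4 still holds, since deleting repeats lowers $m$ and loses no information. Proposition 2 is unaffected, since its label sets are distinct.

Theorem 5 holds if we draw $\min\{m,N\}$ label sets without replacement, where $N=\binom KR$. For $m\ge N$ the covering condition holds and there is no error, so let $m<N$. Fix the true class and a wrong class $j$, and let $p_A$ be the probability that a classifier with label set $A$ spares $j$. By the symmetry in the proof of Theorem 5, the $N$ numbers $p_A$ have mean $1-\frac{R-1}{K-1}$. The probability that $j$ survives is the average of $\prod_{A\in\mathcal A}p_A$ over all families $\mathcal A$ of $m$ distinct label sets.

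Maclaurin's inequality [13] states that, for $N$ nonnegative numbers and $1\le m\le N$, the average over all $m$-subsets of the product of their entries is at most the $m$th power of the mean. Summing over $j$ gives
$$
P_e\le(K-1)\Big(1-\frac{R-1}{K-1}\Big)^m\le(K-1)e^{-m(R-1)/(K-1)},
$$
as before. ∎
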